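# Beating First-Order Rates for In-Context Linear Regression Requires Encoding the Hessian

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers trained on in-context linear regression converge much faster with depth than gradient descent does, and this has been read as evidence that they use second-order information. We prove that such an inference from behavior to representation is valid, with no assumption on width, precision or weights. Consider noisy Gaussian regression and any network whose layers pass messages between parts of the context. If $L$ layers beat the best $L$-step gradient method by a constant factor, then a constant fraction of the variance of the Hessian can be decoded from the messages. The decoder also sees the true weights and the gradients there, which alone explain a vanishing fraction. For recurrent networks of any depth and state size, the same holds once they beat online gradient descent, and the decoder needs no gradients. Both thresholds are exact. As a causal network approaches the Bayes risk, the decodable fraction for a prefix of the context tends to one.

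## 1 Introduction

What algorithm does a Transformer run when it learns a linear function in context (Garg et al., 2022)? An early answer was gradient descent (von Oswald et al., 2023; Ahn et al., 2023). Fu et al. (2023) found that the error falls superlinearly over layers, as it does for Newton's method, and they constructed Transformers that run Newton's iteration. Appealing to lower bounds in optimization, they argued that trained Transformers use second-order information. They also observed that LSTMs resemble online gradient descent (OGD), and asked what role additional memory plays.

Their inference has a missing step. A construction shows that second-order information is sufficient for fast convergence. Oracle lower bounds show that gradients are insufficient. But a network can pass arbitrary nonlinear statistics between tokens, and some of these might give fast convergence while leaving the Hessian unknown. Counting bits cannot exclude this. One real number can hold unboundedly many bits, and a linear-attention state of width $d$ already has $d^2$ entries.

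This paper supplies the missing step. We measure second-order information by the $R^2$ of the best probe that predicts the Hessian from the network's messages, and we prove three results.

1. Any $L$-layer network that beats the optimal $L$-step gradient method has $R^2$ bounded away from zero, uniformly in dimension, depth and width (Theorem 4.1). In particular, superlinear convergence forces the network to encode part of the Hessian.
2. For causal networks the threshold is an online gradient method, and $R^2$ grows at least linearly with the advantage over it (Theorem 4.3). Thus additional memory helps a recurrent network beat OGD only if the memory encodes the Hessian.
3. A causal network near the Bayes risk encodes almost all of the Hessian of a prefix (Theorem 4.4).

Gradient methods attain the thresholds with $R^2\to0$, so the thresholds cannot be moved. The first two results rest on one inequality: a posterior that is uncertain about the Hessian must also be uncertain about the gradient.

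## 2 Related Work

**Which algorithms can Transformers implement?** Besides the constructions above, Vladymyrov et al. (2024) obtain second-order rates from linear attention. Lutz et al. (2026) extract an iterative preconditioner from trained models. Ding et al. (2024) show that one causal construction converges to OGD. These works analyze particular weights or architectures. Our results are converses and cover all weights.

**Lower bounds in optimization.** Nemirovski and Yudin (1983) bound methods with a gradient oracle, and Shamir (2026) treats randomized matrix–vector queries. Celentano et al. (2020) identify the best first-order method for Gaussian designs; see also Pedregosa and Scieur (2020). Dennis and Moré (1974) characterize superlinear convergence of quasi-Newton methods by the accuracy of their Hessian approximation along the steps. Our conclusion has a similar spirit, but we assume no form for the algorithm.

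**Memory and communication.** Arjevani and Shamir (2015) prove round lower bounds under a span assumption, and a one-round bound for messages with few bits. Sharan et al. (2019) and OpenAI (2026) prove memory–sample tradeoffs for streaming regression. Bit bounds say how much must be stored. We show what must be stored when there is no limit on the amount.

**Behavior and representation.** Richens and Everitt (2024) recover a causal model from a near-optimal robust policy. Theorem 4.4 is analogous. Theorems 4.1 and 4.3 apply far from optimality.

**Techniques.** Bounding the Fisher information of a transcript and applying the van Trees inequality (Gill and Levit, 1995) follows Barnes et al. (2020), who bound it by message length. We also use the rectangle property of protocols, the missing-information identity of Louis (1982), and Gaussian localization (Eldan, 2020). The Stein-kernel inequalities of Ledoux et al. (2015) suggested our key integration by parts.

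## 3 Problem Setup

The context has $n=\alpha d$ examples
$$y_i=w^{\star\top}x_i+\sqrt{\nu d}\,\xi_i ,$$
where $w^\star,x_i\sim\mathcal N(0,I_d)$ and $\xi_i\sim\mathcal N(0,1)$ are independent. Here $\nu>0$ is the noise-to-signal ratio. For a fresh query $x_{\rm test}\sim\mathcal N(0,I_d)$, the risk of a prediction $\hat y$ is
$$\mathcal R=\tfrac1d\,\mathbb E(\hat y-w^{\star\top}x_{\rm test})^2 .$$
The normalized Hessian is $S=X^\top X/d$, with mean $\alpha I$. We write $\|\cdot\|$ for the Euclidean and Frobenius norms, and $C_\alpha$ for constants that depend only on $\alpha$. We ask:

> ***How low can the risk of a network be if it does not encode $S$?***

### 3.1 First-Order Baselines

**Gradient descent with momentum.** With optimal coefficients, its limiting risk after $L$ steps is $e_L$, where
$$e_0=1,\qquad \frac1{e_\ell}=1+\frac{\alpha}{\nu+e_{\ell-1}} .$$

**Causal gradient descent.** Here each gradient is evaluated at an estimate formed from earlier examples in the previous layer. The limiting risk is $e^{\rm c}_L=h_L(\alpha)$, where
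$$h_0\equiv1,\qquad \frac1{h_\ell(t)}=1+\int_0^t\frac{ds}{\nu+h_{\ell-1}(s)} .$$

**Online gradient descent.** As $L$ grows, $e_L^{\rm c}$ decreases to the risk $e^{\rm OGD}$ of optimally tuned OGD. It is the solution of $\log(1/e)+\nu(1/e-1)=\alpha$.

As $\nu\to0$, these three risks tend to $1/\sum_{j\le L}\alpha^j$, $1/\sum_{j\le L}(\alpha^j/j!)$ and $\exp(-\alpha)$.

### 3.2 Networks as Message-Passing Algorithms

Cut the context into $K$ consecutive blocks $D_k=(X_k,y_k)$ of $m=n/K\le d$ examples. The analyst chooses the cut. One should think of $1\ll K\ll d$.

**Definition 3.1 (Network).** In layer $\ell\le L$, block $k$ emits a message $M_{k,\ell}$. It is any measurable function of $D_k$ and the messages of earlier layers, with values in any standard Borel space. The prediction is any function of $x_{\rm test}$ and the collection $\Pi$ of all messages. The network is *causal* if $M_{k,\ell}$ uses no message from a block $j>k$.

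As with causal and prefix masks, the context does not attend to the query. The definition covers the following models, with arbitrary tokenwise MLPs, normalization and positional encodings.

- **Linear attention**, with any feature map and number of heads. A message is the block's sum of value–key outer products. Under a causal mask, $\Pi$ is equivalent to the attention states at the $K$ block boundaries.
- **State-space layers.** A message is the affine map that the block applies to the state.
- **Recurrent networks of any depth**, including LSTMs and Transformers with a compressed cache. Take $L=K$, let $M_{k,k}$ be the state after block $k$, and leave the other messages empty.
- **Softmax attention.** A message is the block's keys and values.

### 3.3 Measuring Second-Order Information

**Definition 3.2 (Hessian decodability).** Let
$$\rho=\frac{\mathbb E\|\mathbb E[S\mid \Pi,w^\star]-\alpha I\|^2}{\mathbb E\|S-\alpha I\|^2}.$$
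This is the largest $R^2$ of any probe that predicts $S$ from $\Pi$ and $w^\star$. Define $\rho^+\ge\rho$ in the same way, with the probe also given the $K$ block gradients $X_k^\top(X_kw^\star-y_k)$.

The side information is nearly useless alone. Without messages, $\rho=0$ and $\rho^+\le3/m$ (Appendix A.5). A network that sends each $X_k^\top X_k$, as Newton's method does, has $\rho=1$.

## 4 Main Results

### 4.1 Beating gradient descent requires encoding the Hessian

**Theorem 4.1.** *Every $L$-layer network satisfies*
$$\mathcal R\ \ge\ e_L\cdot\frac{\nu}{\nu+C_\alpha(\rho^++1/K)^{1/3}} .$$

So if $\mathcal R\le e_L/(1+\eta)$, then $\rho^+\ge(\eta\nu/C_\alpha)^3-1/K$, whatever the depth.

The limit $e_\infty$ of $e_L$ is the limiting Bayes risk, since its fixed-point equation is the Marchenko–Pastur equation for $\frac\nu d\operatorname{tr}(\nu I+S)^{-1}$.

**Corollary 4.2.** *Fix $\alpha,\nu$ and let $d,K\to\infty$. Consider networks with a readout of risk $\mathcal R_\ell$ after every layer $\ell$. Suppose they converge superlinearly, meaning that $\limsup_d\mathcal R_\ell-e_\infty=o(r^\ell)$ for every $r>0$. Then for some fixed $\ell$, the messages of the first $\ell$ layers have $\liminf_d\rho^+>0$.*

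*Proof.* The map $e_{\ell-1}\mapsto e_\ell$ has derivative at least $r=\alpha/(1+\alpha+\nu)^2$ on $[0,1]$. Hence $e_\ell-e_\infty\ge(1-e_\infty)r^\ell$, and $\limsup_d\mathcal R_\ell<e_\ell$ for some $\ell$. Apply Theorem 4.1 to the first $\ell$ layers. ∎

### 4.2 Memory beats OGD only by encoding the Hessian

**Theorem 4.3.** *Every causal $L$-layer network satisfies*
$$\mathcal R\ \ge\ e^{\rm c}_L\cdot\frac{\nu}{\nu+2\alpha\rho+14\alpha^2/K}.$$
*In particular, every recurrent network satisfies this bound with $e^{\rm OGD}$ in place of $e_L^{\rm c}$.*

This is consistent with the LSTM experiments of Fu et al. Neither depth nor state size takes a recurrent model past OGD unless its states encode the Hessian.

The conclusion need not weaken at low noise. For $\alpha>1$, least squares has risk about $\nu/(\alpha-1)$. For small $\nu$ and large $K$, a causal network within a constant factor of that risk has $\rho$ above a constant independent of $\nu$.

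### 4.3 Near-optimal causal networks encode almost all of it

Let $\mathcal R^*$ be the Bayes risk. Let $\rho_{\le k}$ be the best $R^2$ for predicting the Hessian of the first $k$ blocks from their messages and $w^\star$.

**Theorem 4.4.** *Let $\alpha>1$, $\nu\le1$ and $k=\beta K$ with $0<\beta<1$. There are $C,c>0$, depending only on $\alpha$ and $\beta$, such that every causal network satisfies*
$$1-\rho_{\le k}\le C\Big(\frac{\mathcal R-\mathcal R^*}{\nu}+\exp(-cd)\Big).$$

For large $d$ we have $\mathcal R^*=\Theta(\nu)$. Relative excess risk $\epsilon$ therefore leaves only an $O(\epsilon)+o(1)$ fraction of this Hessian unexplained.

### 4.4 The thresholds are exact

**Proposition 4.5.** *Fix $\alpha,\nu,L$ and let $K,m\to\infty$. There are $L$-layer networks with $\mathcal R\to e_L$, causal $L$-layer networks with $\mathcal R\to e_L^{\rm c}$, and recurrent networks with $\mathcal R\to e^{\rm OGD}$. All of them have $\rho^+\to0$.*

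Small decodability is a weaker assumption than short messages.

**Proposition 4.6.** *If $\Pi$ takes at most $\exp(B)$ values, then $\rho^+\le C_\alpha\big((B+1)/d^2+K/d\big)$.*

Quadratic lower bounds on communication and memory are thus special cases of Theorems 4.1 and 4.3.

## 5 Proof Sketch for Theorems 4.1 and 4.3

**Fisher information adds over blocks.** Given $w^\star$ and the messages, the blocks are independent. Let $g_k$ be block $k$'s gradient at $w^\star$, and let $a_k$ be its conditional mean. The Fisher information of the posterior is a prior term plus $\sum_k\mathbb E\|a_k\|^2$, and its inverse bounds the risk from below. The $k$th term changes only when block $k$ sends a message.

**An uncertain Hessian forces an uncertain gradient.** The derivative of $g_k$ in the weights is the block Hessian $S_k$, up to sign. So if the messages determined $g_k$ as a function of the weights, they would determine $S_k$. Integration by parts makes this quantitative:
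$$\big(\mathbb E\|S_k-\bar S_k\|^2\big)^2\le\mathbb E\|g_k-a_k\|^2\cdot\mathbb E\|S_ku_k\|^2 .$$
Here $\bar S_k$ is the conditional mean of $S_k$, and $u_k$ is the score of block $k$'s own posterior. The last factor depends on the Fisher information that block $k$ has received. The inequality therefore bounds what a block can send in terms of what it has heard. For $\rho=0$ and $K\to\infty$, this gives the recursions of §3.1.

**Received information is not aligned with the receiver's data.** In a causal network this is automatic, because block $k$ is independent of what it hears. In general, alignment is limited by $\rho^+$, unless the uncertainty in the gradients is concentrated in a few directions. We remove that case by revealing very noisy copies of the gradients. This step is the source of the extra side information and of the exponent $1/3$.

## 6 Conclusion and Discussion

Fast in-context convergence certifies that a network encodes second-order information, and the boundary is exactly the performance of optimally tuned gradient methods. Neither width nor precision moves this boundary.

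The results have limits. They require $\nu>0$ and are informative for large $d$, so they do not directly cover the noiseless, $d=20$ experiments of Fu et al. The probe is unrestricted and sees $w^\star$. We do not know whether it can be made efficient or freed of side information. For softmax attention whose cache retains the raw covariates, the conclusion holds trivially. It has content when messages summarize the context. Finally, we do not claim that the exponent $1/3$ or the dependence on $\nu$ is optimal.

Natural next steps are the noiseless case, classification, and an analogue of Theorem 4.4 without a causal mask.

## References

- Ahn, Cheng, Daneshmand, Sra (2023). Transformers learn to implement preconditioned gradient descent for in-context learning. NeurIPS.
- Arjevani, Shamir (2015). Communication complexity of distributed convex learning and optimization. arXiv:1506.01900.
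- Barnes, Han, Özgür (2020). Lower bounds for learning distributions under communication constraints via Fisher information. JMLR.
- Bayati, Montanari (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. IEEE Trans. Inf. Theory.
- Celentano, Montanari, Wu (2020). The estimation error of general first order methods. COLT.
- Dennis, Moré (1974). A characterization of superlinear convergence and its application to quasi-Newton methods. Math. Comp.
- Ding, Levinboim, Wu, Goodman, Soricut (2024). CausalLM is not optimal for in-context learning. arXiv:2308.06912.
- Eldan (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. PTRF.
- Fu, Chen, Jia, Sharan (2023). Transformers learn to achieve second-order convergence rates for in-context linear regression. arXiv:2310.17086.
- Garg, Tsipras, Liang, Valiant (2022). What can Transformers learn in-context? NeurIPS.
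- Gill, Levit (1995). Applications of the van Trees inequality. Bernoulli.
- Ledoux, Nourdin, Peccati (2015). Stein's method, logarithmic Sobolev and transport inequalities. GAFA.
- Louis (1982). Finding the observed information matrix when using the EM algorithm. JRSS B.
- Lutz, Haris, Gangrade, Saligrama (2026). A Transformer-derived iterative preconditioner. arXiv:2611.22941.
- Nemirovski, Yudin (1983). *Problem Complexity and Method Efficiency in Optimization.*
- OpenAI (2026). Memory and precision in noiseless Gaussian regression. Preprint, github.com/openai/math.
- Pedregosa, Scieur (2020). Average-case acceleration through spectral density estimation. arXiv:2002.04756.
- Richens, Everitt (2024). Robust agents learn causal world models. ICLR.
- Shamir (2026). A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874.
- Sharan, Sidford, Valiant (2019). Memory-sample tradeoffs for linear regression with small error. STOC.
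- Vershynin (2018). *High-Dimensional Probability.*
- Vladymyrov, von Oswald, Sandler, Ge (2024). Linear Transformers are versatile in-context learners. arXiv:2402.14180.
- von Oswald et al. (2023). Transformers learn in-context by gradient descent. ICML.

## Appendix A: Detailed Proofs

### A.1 Helper Results

**Rescaling.** Put $\theta=w^\star/\sqrt\nu\sim\mathcal N(0,I/\nu)$ and $A_k=X_k/\sqrt d$. The rescaled labels of block $k$ are $y'_k=A_k\theta+\xi_k$, where $\xi_k\in\mathbb R^m$ is its noise vector. Let
$$S_k=A_k^\top A_k,\qquad g_k=A_k^\top\xi_k,\qquad \mu=m/d=\alpha/K,\qquad \varphi(x)=\frac{x}{1+x}.$$
The function $\varphi$ is increasing on $[0,\infty)$, and $\varphi(tx)\le t\varphi(x)$ for $t\ge1$. Since the query is independent of $(\theta,\Pi)$,
$$\mathcal R\ge\tfrac\nu d\,\mathbb E\|\theta-\mathbb E[\theta\mid\Pi]\|^2. \tag{1}$$

**Wishart moments.** We have $\mathbb ES_k=\mu I$ and $\mathbb ES_k^2=\mu_2I$ with $\mu_2=\mu(1+\mu+1/d)$. Also $\mathbb E\operatorname{tr}S_k^3=m(m^2+d^2+3md+3m+3d+4)/d^2$. Since $1/d\le\mu\le1$,
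$$\mathbb E\|S_k-\mu I\|^2=\mu(d+1),\qquad \max\{\mu_2,\ \tfrac1d\mathbb E\operatorname{tr}S_k^3\}\le\mu(1+14\mu). \tag{2}$$
Standard singular value bounds (Vershynin, 2018, Ch. 4) give $\mathbb E\|A_kA_k^\top-I\|_{\rm op}^p\le C_p\mu^{p/2}$ and $\mathbb E\|S\|_{\rm op}^p\le C_{\alpha,p}$. Hence
$$\mathbb E\operatorname{tr}S_k^4\le C\mu d,\qquad \mathbb E\|S_k^2-S_k\|^2\le C\mu^2d. \tag{3}$$

**An augmented network.** Fix $\tau\in[0,1]$. Add to $D_k$ the observation $y''_k=\sqrt\tau S_k\theta+\zeta_k$, with fresh $\zeta_k\sim\mathcal N(0,I_d)$. Append to $M_{k,1}$ the vector
$$Z_k=\sqrt\tau A_k^\top y_k'-y_k''=\sqrt\tau\,g_k-\zeta_k ,$$
and leave all other messages unchanged. For $\tau=0$ this only adds independent noise.

The log-likelihood of $D_k$ is quadratic in $\theta$. Its gradient and negative Hessian are
$$s_k=g_k+\sqrt\tau S_k\zeta_k,\qquad H_k=S_k+\tau S_k^2,$$
and $\mathbb E\|s_k\|^2=\mathbb E\operatorname{tr}H_k$. Derivatives in $\theta$ always hold the data fixed, so $\nabla s_k=-H_k$.

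Call a set $\Gamma$ of messages *closed* if it contains every message that one of its members is allowed to use. The set $\Pi_\ell$ of messages in layers at most $\ell$ is closed. Given a closed $\Gamma$, a bar denotes conditional expectation given $(\theta,\Gamma)$. Define
$$a_j=\bar s_j,\qquad V_j=\operatorname{Cov}(s_j\mid\theta,\Gamma),\qquad F_j=\bar H_j-V_j .$$
Then $\mathbb E\operatorname{tr}F_j=\mathbb E\|a_j\|^2$.

**Lemma A.1.** *Let $\Gamma$ be closed.*

1. *The blocks are independent given $(\theta,\Gamma)$.*
2. *If a closed $\Gamma'\supseteq\Gamma$ has no further messages from block $j$, then $D_j$ has the same conditional law given $(\theta,\Gamma')$ as given $(\theta,\Gamma)$.*
3. *Given $\Gamma$, and given $(\Gamma,D_k)$, the vector $\theta$ has smooth positive densities. Their scores are, respectively,*
$$u=-\nu\theta+\sum_ja_j,\qquad u_k=-\nu\theta+s_k+\sum_{j\ne k}a_j .$$
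*Moreover $\nabla a_j=-F_j$.*

*Proof.* Reveal the messages one at a time, in order of layer. Given those already revealed, the next is a function of one block. Conditioning independent variables on a function of one of them preserves independence and leaves the laws of the others unchanged. This proves parts 1 and 2.

Let $Q$ be the law of the data at $\theta=0$, and let $\Lambda_j(\theta)$ be block $j$'s likelihood ratio relative to $Q$. By the same argument, the blocks are independent under $Q$ given $\Gamma$. Put $f_j(\theta)=\mathbb E_Q[\Lambda_j(\theta)\mid\Gamma]$. By Bayes' rule, the two densities are proportional to the prior times $\prod_jf_j$ and to the prior times $\Lambda_k\prod_{j\ne k}f_j$.

Every derivative of $\Lambda_j$ is $\Lambda_j$ times a polynomial in $(s_j,H_j)$. Its absolute value therefore has a finite $Q$-mean that does not depend on $\theta$. By Sobolev embedding, its supremum over any ball is $Q$-integrable. So we may differentiate under the conditional expectation, which gives $\nabla\log f_j=a_j$ and $\nabla^2\log f_j=V_j-\bar H_j$. ∎

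By part 1, $\mathbb E\langle\bar N_j,\bar N_k\rangle=\mathbb E\langle N_j,N_k\rangle$ whenever $N_j$ and $N_k$ are square-integrable functions of $\theta$ and two distinct blocks. Both the explained and the unexplained variance of $S$ therefore add over blocks:
$$\mathbb E\|\bar S-\alpha I\|^2=\sum_k\mathbb E\|\bar S_k-\mu I\|^2,\qquad \mathbb E\|S-\bar S\|^2=\sum_k\mathbb E\|S_k-\bar S_k\|^2 . \tag{4}$$
The total variance is $\alpha(d+1)$.

**Lemma A.2.** *For every closed $\Gamma$ and every $k$,*
$$\mathbb E\|\theta-\mathbb E[\theta\mid\Gamma]\|^2\ge\frac{d^2}{\nu d+\sum_j\mathbb E\|a_j\|^2}, \tag{5}$$
$$\mathbb E\langle S_k-\bar S_k,H_k\rangle\le\big(\mathbb E\|s_k-a_k\|^2\big)^{1/2}\big(\mathbb E\|S_ku_k\|^2\big)^{1/2}, \tag{6}$$
$$\mathbb E\|S_ku_k\|^2=\mathbb E\operatorname{tr}\Big[S_k^2\Big(H_k+\nu I+\sum_{j\ne k}F_j\Big)\Big]. \tag{7}$$

*Proof.* Integration by parts gives $\mathbb E\langle u_k,\Phi\rangle=-\mathbb E\operatorname{div}\Phi$ for smooth fields $\Phi(\theta;\Gamma,D_k)$. The same holds for $u$ and fields $\Phi(\theta;\Gamma)$. For each field below, $\Phi$, $\operatorname{div}\Phi$ and the score have all moments. Writing $p$ for the density, $p\Phi$ and $\operatorname{div}(p\Phi)$ are then almost surely integrable, so there is no boundary term.

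Taking $\Phi=u$ gives $\mathbb E\|u\|^2=\nu d+\sum_j\mathbb E\|a_j\|^2$. Taking $\Phi=\mathbb E[\theta\mid\Gamma]-\theta$ gives $\mathbb E\langle u,\Phi\rangle=d$. Cauchy–Schwarz yields (5).

Next pair $u_k$ with $\Phi=S_k(s_k-a_k)$:
$$\mathbb E\langle S_ku_k,\,s_k-a_k\rangle=\mathbb E\operatorname{tr}[S_k(H_k-\bar H_k+V_k)]\ge\mathbb E\langle S_k-\bar S_k,H_k\rangle .$$
The inequality holds because $S_k$ and $V_k$ are positive semidefinite. Cauchy–Schwarz yields (6). Finally, $\Phi=S_k^2u_k$ gives (7). ∎

**Lemma A.3 (Gaussian localization).** *Let $G$ be a square-integrable random vector, $\mathcal G$ a $\sigma$-field, and $\zeta$ a standard Gaussian vector independent of both. Put $\Sigma_\tau=\operatorname{Cov}(G\mid\mathcal G,\sqrt\tau G-\zeta)$. Then $\int_0^\infty\mathbb E\|\Sigma_\tau\|^2d\tau\le\mathbb E\|G\|^2$.*

*Proof.* Let $r(\tau)=\mathbb E\operatorname{tr}\Sigma_\tau$. An observation at level $\tau+h$ is equivalent to independent observations at levels $\tau$ and $h$. Using the second one linearly gives $r(\tau+h)\le\mathbb E\operatorname{tr}[\Sigma_\tau(I+h\Sigma_\tau)^{-1}]$. Thus
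$$\frac{r(\tau)-r(\tau+h)}{h}\ge\mathbb E\operatorname{tr}[\Sigma_\tau^2(I+h\Sigma_\tau)^{-1}].$$
So $r$ is nonincreasing, and by monotone convergence $-r'\ge\mathbb E\|\Sigma_\tau\|^2$ almost everywhere. Integrate. ∎

### A.2 Proof of Theorem 4.3

Take $\tau=0$. Let $J_{k,\ell}=\mathbb E\|a_k\|^2/d$ for $\Gamma=\Pi_\ell$, and put $x_{k,\ell}=\nu+\sum_{j\le k}J_{j,\ell}$. Let $\rho_k$ be the $R^2$ for $S_k$ given $(\theta,\Pi)$. By (4), the average of the $\rho_k$ is $\rho$.

**One block in one layer.** Let $\Gamma^\circ$ consist of the messages of blocks $j<k$ in layers below $\ell$. Let $\Gamma$ add $M_{k,1},\dots,M_{k,\ell}$ to it. Both sets are closed. We apply Lemma A.2 to $\Gamma$, using Lemma A.1(2) to identify the conditional law of each block.

- Block $k$ has the same law as given $(\theta,\Pi_\ell)$.
- A block $j>k$ has sent nothing, so $F_j=0$.
- A block $j<k$ has the same law as given $(\theta,\Gamma^\circ)$, and hence as given $(\theta,\Pi_{\ell-1})$. So $F_j$ is independent of $S_k$, and $\mathbb E\operatorname{tr}(S_k^2F_j)=\mu_2dJ_{j,\ell-1}$.

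By (2) and (7),
$$\mathbb E\|S_ku_k\|^2\le d\mu(1+14\mu)(1+x_{k-1,\ell-1}).$$
Also $\mathbb E\|s_k-a_k\|^2=d(\mu-J_{k,\ell})$. The left side of (6) is $\mathbb E\|S_k-\bar S_k\|^2\ge d\mu(1-\rho_k)$. Therefore
$$J_{k,\ell}\le\mu-\frac{\mu(1-\rho_k)^2}{(1+14\mu)(1+x_{k-1,\ell-1})}\le\mu\big[\varphi(x_{k-1,\ell-1})+2\rho_k+14\mu\big].$$

**Solving the recursion.** With $\delta=2\alpha\rho+14\alpha^2/K$, summing over blocks gives
$$x_{k,\ell}\le\nu+\delta+\mu\sum_{j\le k}\varphi(x_{j-1,\ell-1}).$$
The functions $z_\ell=\nu/h_\ell$ are nondecreasing and satisfy $z_\ell(t)=\nu+\int_0^t\varphi(z_{\ell-1}(s))\,ds$. Hence
$$z_\ell(k\mu)\ge\nu+\mu\sum_{j\le k}\varphi\big(z_{\ell-1}((j-1)\mu)\big).$$
Starting from $x_{k,0}=\nu$, induction on $\ell$ gives $x_{k,\ell}\le(1+\delta/\nu)z_\ell(k\mu)$. By (1) and (5), $\mathcal R\ge\nu/x_{K,L}\ge e_L^{\rm c}\,\nu/(\nu+\delta)$.

By another induction, each $z_\ell$ is at most the solution of $z'=\varphi(z)$, $z(0)=\nu$. This solution has $z(\alpha)=\nu/e^{\rm OGD}$, which gives the statement for recurrent networks. ∎

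### A.3 Proof of Theorem 4.1

Let $T=((\rho^++\mu)/2)^{1/3}\le1$. Draw $\tau$ uniformly from $[0,T]$, independently of everything else, and include it in all conditioning. Lemma A.2 survives this averaging, by Jensen's inequality and Cauchy–Schwarz. Put
$$x_\ell=\nu+\tfrac1d\sum_k\mathbb E\|a_k\|^2\quad\text{for }\Gamma=\Pi_\ell .$$
The augmented messages are functions of the original messages, the $g_k$, and the independent variables $\tau,\zeta_k$. Together with $\theta$, they therefore explain at most a fraction $\rho^+$ of the variance of $S$.

**One layer.** For each $k$, apply (6) to $\Gamma=\Pi_{\ell-1}\cup\{M_{k,\ell}\}$. By Lemma A.1(2), $a_k$ and $\bar S_k$ are those of $\Pi_\ell$, while $F_j$ for $j\ne k$ is that of $\Pi_{\ell-1}$. By (2), (3), (4) and (7),
$$\begin{aligned}
\sum_k\mathbb E\langle S_k-\bar S_k,H_k\rangle&\ge d\,[\alpha(1-\rho^+)-C_\alpha T],\\
\sum_k\mathbb E\|s_k-a_k\|^2&\le d\,[\alpha+3\alpha T-(x_\ell-\nu)],\\
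\sum_k\mathbb E\|S_ku_k\|^2&\le d\,[\alpha(1+14\mu)(1+x_{\ell-1})+C_\alpha T]+\mathcal E .
\end{aligned}\tag{8}$$
Here $\mathcal E=\sum_{j\ne k}\mathbb E\operatorname{tr}(N_kF_j)$ with $N_k=S_k^2-\mu_2I$, and the sum is over ordered pairs.

**The alignment term satisfies $|\mathcal E|\le C_\alpha dT$.** For $\ell=1$, all $F_j$ vanish. Let $\ell\ge2$, and condition on $(\tau,\theta,\Pi_{\ell-1})$ throughout this step. For $j\ne k$ we have $\mathbb E\operatorname{tr}(\bar N_k\bar H_j)=\mathbb E\operatorname{tr}(N_kH_j)=0$. Writing $N=\sum_kN_k$,
$$\mathcal E=-\mathbb E\operatorname{tr}\Big(\bar N\sum_jV_j\Big)+\sum_k\mathbb E\operatorname{tr}(\bar N_kV_k). \tag{9}$$

The matrix $N_k$ is $S_k-\mu I$ plus the centered version of $S_k^2-S_k$. Orthogonality, (3) and (4) give
$$\mathbb E\|\bar N\|^2=\sum_k\mathbb E\|\bar N_k\|^2\le C_\alpha d(\rho^++\mu)=2C_\alpha dT^3. \tag{10}$$

Let $\Sigma_j$ be the conditional covariance of $g_j$, and let $Y_j$ be the conditional mean of $S_j\zeta_j\zeta_j^\top S_j$. Then $0\preceq V_j\preceq2\Sigma_j+2TY_j$.

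Apply Lemma A.3 to $G=(g_1,\dots,g_K)$, with $\mathcal G$ generated by $\theta$ and the original messages of layers below $\ell$. Since $\mathbb E\|G\|^2=\alpha d$, we get $\sum_j\mathbb E\|\Sigma_j\|^2\le\alpha d/T$.

For $i\neq j$, bound each covariance by the corresponding second moment and use conditional independence. This gives $\mathbb E\operatorname{tr}(\Sigma_i\Sigma_j)\le\mathbb E\langle g_i,g_j\rangle^2=\mu^2d$. Hence
$$\sum_j\mathbb E\|\Sigma_j\|^2\le\mathbb E\Big\|\sum_j\Sigma_j\Big\|^2\le\alpha d/T+\alpha^2d. \tag{11}$$

For symmetric $U$ and $0\preceq V\preceq V'$, we have $|\operatorname{tr}UV|\le\operatorname{tr}(|U|V')$. Apply this to each term of (9). By (10), (11) and Cauchy–Schwarz, the $\Sigma_j$ contribute at most $C_\alpha\sqrt{dT^3\cdot d/T}=C_\alpha dT$. The $Y_j$ contribute at most
$$2T\,\mathbb E\Big[\big(\|\bar N\|_{\rm op}+\max_k\|\bar N_k\|_{\rm op}\big)\sum_j\operatorname{tr}Y_j\Big].$$

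Since $0\preceq S_k^2\preceq\sum_jS_j^2\preceq\|S\|_{\rm op}S$, both operator norms are at most the conditional mean of $\|S\|_{\rm op}^2+3\alpha$. Also $\sum_j\|S_j\zeta_j\|^2\le\|S\|_{\rm op}^2\chi_n^2$ for a chi-squared variable $\chi_n^2$ independent of $X$. By Jensen's inequality, the two factors have $L^2$ norms at most $C_\alpha$ and $C_\alpha d$. This proves the bound on $\mathcal E$.

**Solving the recursion.** Sum (6) over $k$, apply Cauchy–Schwarz, and insert (8). Since $\rho^+,\mu\le2T$,
$$\alpha+3\alpha T-(x_\ell-\nu)\ge\frac{\alpha(1-C_\alpha T)_+^2}{(1+x_{\ell-1})(1+C_\alpha T)} .$$
Thus $x_\ell\le\nu+\delta+\alpha\varphi(x_{\ell-1})$ with $\delta=C_\alpha'T$.

The numbers $z_\ell=\nu/e_\ell$ satisfy $z_\ell=\nu+\alpha\varphi(z_{\ell-1})$ and $z_0=x_0=\nu$. By induction, $x_\ell\le(1+\delta/\nu)z_\ell$. Augmentation can only lower the estimation error, so (1) and (5) give $\mathcal R\ge\nu/x_L\ge e_L\,\nu/(\nu+\delta)$. Finally, $T\le C_\alpha(\rho^++1/K)^{1/3}$. ∎

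### A.4 Proof of Theorem 4.4

We use the original network. Let $\hat\theta=\mathbb E[\theta\mid X,y]$. By (1) and the Pythagorean identity,
$$\mathcal R-\mathcal R^*\ge\tfrac\nu d\,\mathbb E\|\hat\theta-\mathbb E[\theta\mid\Pi]\|^2 .$$

**Resampling the prefix.** Resample the first $k$ blocks conditionally on $\theta$ and their messages, and keep the other blocks. Mark the new context with primes. By causality it has the same law and the same messages as the old one. Hence
$$\mathbb E\|\hat\theta-\hat\theta'\|^2\le4d(\mathcal R-\mathcal R^*)/\nu .$$
The difference $\Delta=S'-S$ satisfies $\mathbb E\|\Delta\|^2=2(1-\rho_{\le k})\beta\alpha(d+1)$.

**Later noise detects the difference.** Put $v_i=x_i/\sqrt d$. Then $\hat\theta-\theta=(\nu I+S)^{-1}(\sum_iv_i\xi_i-\nu\theta)$. The noises $\xi_i$ with $i>\beta n$ are independent of $\theta$, both prefixes and all covariates. By the resolvent identity,
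$$\mathbb E\|\hat\theta-\hat\theta'\|^2\ge\sum_{i>\beta n}\mathbb E\|(\nu I+S)^{-1}\Delta(\nu I+S')^{-1}v_i\|^2 .$$

Let $B_i=\nu I+S-v_iv_i^\top$ and $B_i'=B_i+\Delta$. Both are independent of $v_i$. Since $\alpha>1$ and $\nu\le1$, their spectra lie in an interval $[c_\alpha,C_\alpha]$ with $c_\alpha>0$, on an event $\Omega_i$ of probability at least $1-C\exp(-cd)$.

By Sherman–Morrison, $(\nu I+S')^{-1}v_i=B_i'^{-1}v_i/(1+v_i^\top B_i'^{-1}v_i)$. On $\Omega_i\cap\{\|v_i\|^2\le2\}$, the $i$th squared norm is therefore at least $c\|\Delta B_i'^{-1}v_i\|^2$.

Rotation invariance gives $\mathbb E[v_iv_i^\top\mathbf 1\{\|v_i\|^2\le2\}]\succeq(c/d)I$. So the $i$th expectation is at least $(c/d)\mathbb E[\|\Delta\|^2\mathbf 1_{\Omega_i}]$, after decreasing $c$. By Cauchy–Schwarz, $\mathbb E[\|\Delta\|^2\mathbf 1_{\Omega_i^c}]\le Cd\exp(-cd)$. Summing over the $(1-\beta)\alpha d$ indices proves the theorem. ∎

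### A.5 Proof of Proposition 4.5

**Momentum.** Let $\tilde X=X/\sqrt n$, $\tilde y=y/\sqrt n$ and $\kappa_t=\alpha/(\alpha+\nu+e_t)$. Starting from $w^0=0$ and $r^0=\tilde y$, iterate
$$w^{t+1}=\kappa_t(w^t+\tilde X^\top r^t),\qquad r^{t+1}=\tilde y-\tilde Xw^{t+1}+(\kappa_t/\alpha)r^t .$$
The vector $\tilde X^\top r^t$ is a linear combination of the gradients at $w^0,\dots,w^t$. Each step is therefore one layer whose messages are block gradients.

This is approximate message passing with linear denoisers. By Bayati and Montanari (2011, Theorem 1), $\|w^t-w^\star\|^2/d$ converges almost surely to $E_t$, where $E_0=1$ and
$$E_{t+1}=(1-\kappa_t)^2+\kappa_t^2(\nu+E_t)/\alpha .$$
By induction $E_t=e_t$. The norm $\|w^t\|$ is at most $\|\tilde y\|$ times a fixed polynomial in $\|\tilde X\|_{\rm op}$, so the expectations converge too.

**Causal descent.** Set $\hat\theta_{k,\ell}=0$ and $z_{k,\ell}=\nu$ when $k=0$ or $\ell=0$. Block $k$ sends $M_{k,\ell}=A_k^\top(y_k'-A_k\hat\theta_{k-1,\ell-1})$. Define
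$$\gamma_{k,\ell}=\frac{\mu z_{k-1,\ell-1}}{1+1/d+z_{k-1,\ell-1}},\qquad z_{k,\ell}=\nu+\sum_{j\le k}\gamma_{j,\ell},$$
$$\hat\theta_{k,\ell}=\frac1{z_{k,\ell}}\sum_{j\le k}\gamma_{j,\ell}\big(\hat\theta_{j-1,\ell-1}+M_{j,\ell}/\mu\big).$$

We claim that $\mathbb E\|\hat\theta_{k,\ell}-\theta\|^2=d/z_{k,\ell}$. The $j$th bracket equals $\theta+\eta_j$, where
$$\eta_j=(S_j/\mu-I)(\theta-\hat\theta_{j-1,\ell-1})+g_j/\mu .$$
Given $\theta$, the $\eta_j$ are martingale differences. By (2) and induction, $\mathbb E\|\eta_j\|^2=d/\gamma_{j,\ell}$. The error is $(-\nu\theta+\sum_{j\le k}\gamma_{j,\ell}\eta_j)/z_{k,\ell}$, which proves the claim.

The risk is thus $\nu/z_{K,L}$. The recursion for $z_{k,\ell}$ is an Euler scheme for the integral recursion of §A.2, with an $O(1/d)$ perturbation. So the risk tends to $e_L^{\rm c}$. Dropping the layer index gives mini-batch OGD. Its state is $\hat\theta_k$, and the same argument shows that its risk tends to $e^{\rm OGD}$.

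**Gradients do not reveal the Hessian.** Condition on $\theta$ and the noise. The messages and the $g_k$ are determined by at most $q=L+1$ adaptive products on each side of each $A_k$. For OGD, $q=2$.

Condition on these products, and let $U_k$ and $U_k'$ be the spans of the left and right query vectors. By successive Gaussian conditioning, the compressions of the $A_k$ to $U_k^\perp\times U_k'^\perp$ are independent Gaussian matrices with their original entry variance. The rest of each $A_k$ is known.

The compression of $S_k$ to $U_k'^\perp$ is then a known matrix plus a Wishart matrix. For $q\le m$, its variance is at least $(m-q)(d-q)(d-q+1)/d^2$. These variances add over blocks, so
$$1-\rho^+\ge(1-q/m)(1-q/d)^2,$$
and $\rho^+\le3q/m\to0$. ∎

### A.6 Proof of Proposition 4.6

Let $\mathcal H$ be generated by $\theta$, the noise and the $g_k$. Write $S=S^0+W$ with $S^0=\sum_kg_kg_k^\top/\|\xi_k\|^2$. Then $dS^0$ and $dW$ are Wishart matrices with $K$ and $n-K$ degrees of freedom, and $W$ is independent of $\mathcal H$. The variance of $S^0$ is at most $2K$.

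Let $U=\mathbb E[W-\mathbb EW\mid\mathcal H,\Pi]$. Let $\exp(-t)$ be the probability, given $\mathcal H$, of the realized value of $\Pi$. We use the bound $\log\mathbb E\exp(s(\chi_1^2-1))\le2s^2$, valid for $|s|\le1/4$. Jensen's inequality on the realized event gives
$$\lambda\|U\|^2\le t+2\lambda^2\alpha\|U\|^2/d\qquad\text{for }0<\lambda\le d/(4\|U\|_{\rm op}).$$
The choice $\lambda=d/(4\alpha+4\|U\|_{\rm op})$ yields $\|U\|^2\le8t(\alpha+\|U\|_{\rm op})/d$.

Since $\Pr(t>B+s)\le\exp(-s)$ and $\mathbb E\|U\|_{\rm op}^2\le C_\alpha$, Cauchy–Schwarz gives $\mathbb E\|U\|^2\le C_\alpha(B+1)/d$. The variance of $S$ explained by $(\mathcal H,\Pi)$ is at most $4K+2\mathbb E\|U\|^2$. Dividing by $\alpha(d+1)$ completes the proof. ∎
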